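\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\fdp}{\textnormal{FDP}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\title{False Discovery Rate Control of Compliant Procedures\\ Without Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error guarantee of the differentially private Benjamini--Hochberg procedure rests on a theorem of Dwork, Su, and Zhang: if the true null $p$-values are independent, then every procedure compliant with the Benjamini--Hochberg critical values satisfies $\fdr_k \le C_k\pi_0 q$ for $k \ge 2$, whatever the false null $p$-values are. This paper gives an elementary proof of the theorem with the same optimal constant $C_k$. A single change of variables produces $C_k$ for every finite number of hypotheses, and a geometric series shows that it is finite. These two steps replace a backward submartingale, two maximal inequalities, a monotonicity lemma, and a uniform integrability argument. We also give a short proof that $C_k$ is optimal and an explicit formula for its value.
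\end{abstract}

\section{Introduction}
\label{sec:intro}

Studies that test many hypotheses at once are often run on genetic or medical records, so the list of discoveries has to be both statistically reliable and safe to publish. The usual standard for reliability is the \textit{false discovery rate} (FDR) \cite{BH}, and the usual standard for safety is \textit{differential privacy} \cite{DMNS}. Combining them is delicate, because the noise that protects individuals also reorders the $p$-values. A private procedure may reject one hypothesis and retain a more significant one, which the classical analysis of the Benjamini--Hochberg procedure (BHq) does not allow for.

Dwork, Su, and Zhang \cite{DSZ} overcame this obstacle with a general theorem that covers their private procedure, PrivateBHq, along with BHq and many of its variants. In this paper, we prove that theorem in about a page, under the same assumptions and with the same constant.

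The next two subsections state the theorem and compare our argument with earlier work. Section~\ref{sec:control} contains the entire proof, and Section~\ref{sec:optimal} turns to the optimality and the value of the constant. Section~\ref{sec:private} recovers FDR control of PrivateBHq, and Section~\ref{sec:discussion} closes with some remarks.

\subsection{FDR control under compliance}

Consider $m$ hypotheses with $p$-values $p_1,\ldots,p_m \in [0,1]$ and a nominal level $0<q<1$. A fixed set of $m_0$ hypotheses are true nulls, and each of their $p$-values obeys $\P(p_i \le t) \le t$ for all $t \ge 0$. Put $\pi_0 = m_0/m$. A procedure, which may be randomized and may use data other than the $p$-values, rejects $R$ hypotheses, of which $V$ are true nulls. The error rate of interest is
\[
\fdr_k := \E \fdp_k, \qquad
\fdp_k := \begin{cases} V/R & \text{if } V \ge k,\\ 0 & \text{otherwise.}\end{cases}
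\]
The case $k=1$ is the usual FDR. The two definitions below come from \cite{DSZ}, and the first is a case of the self-consistency condition of Blanchard and Roquain \cite{BR}.

\begin{definition}
A procedure is \textit{BHq-compliant} if every $p$-value that it rejects is at most $qR/m$.
\end{definition}

\begin{definition}
The $p$-values satisfy \textit{independence within the null} (IWN) if the $m_0$ true null $p$-values are jointly independent.
\end{definition}

For example, the BHq step-up procedure takes $R$ to be the largest $r \ge 0$ such that at least $r$ of the $p$-values are at most $qr/m$, and rejects those that are at most $qR/m$. It is compliant, and so is its step-down version. Under IWN, the false null $p$-values may depend on the true null ones in any way.

Throughout, $\xi_1,\xi_2,\ldots$ are i.i.d.\ exponential variables with mean 1, and
\begin{equation}\label{eq:ck}
T_j := \xi_1+\cdots+\xi_j, \qquad M_k := \sup_{j \ge k}\frac{j}{T_j}, \qquad C_k := \E M_k .
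\end{equation}

\begin{theorem}[{\cite[Theorem 1]{DSZ}}]\label{thm:main}
Let $k \ge 2$. Under IWN, every BHq-compliant procedure has
\[
\fdr_k \le C_k \pi_0 q.
\]
The constant $C_k$ is finite and decreases to $1$ as $k \to \infty$.
\end{theorem}

The constant cannot be lowered. This is Theorem 2 of \cite{DSZ}, where a compliant procedure is designed for the purpose. Borrowing the adversary of Su \cite[Section 2.2]{Su}, we obtain it for the step-up procedure itself.

\begin{theorem}\label{thm:optimal}
Let $k \ge 2$ and $C<C_k$. For every sufficiently small $q$, and every $m$ that is sufficiently large given $q$, there are IWN $p$-values on which the BHq step-up procedure has $\fdr_k > Cq$.
\end{theorem}

\subsection{A simpler technique for proving FDR control}

Our proof begins as in \cite{DSZ}. Compliance and IWN reduce Theorem~\ref{thm:main} to bounding
\[
C_k^{(n)} := \E\left[\max_{k \le j \le n} \frac{j}{nU_{(j)}}\right],
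\]
where $n=m_0$ and $U_{(1)} \le \cdots \le U_{(n)}$ are ordered i.i.d.\ uniform variables on $(0,1)$. This reduction takes a few lines, and most of the work in \cite{DSZ} comes after it. There, the ratios are shown to form a backward submartingale, and the $L\log L$ maximal inequality together with a Beta integral bounds $C_k^{(n)}$ uniformly in $n$. To reach the constant $C_k$, the sequence $C_k^{(n)}$ is shown to be nondecreasing, and its limit is identified by Vitali's theorem. The uniform integrability that this requires is derived from Doob's $L^2$ inequality for $k \ge 3$ and from an additional moment estimate for $k=2$.

Our observation is that no limit has to be taken. For every $n \ge k$,
\begin{equation}\label{eq:exact}
C_k^{(n)} = \E\left[\max_{k \le j \le n}\frac{j}{T_j}\right].
\end{equation}
The bound $C_k^{(n)} \le C_k$ then says only that a maximum over fewer indices is no larger. Once the optimal constant is in hand, any estimate showing that it is finite will do, and a crude union bound is enough.

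The identity \eqref{eq:exact} holds because the maximum is homogeneous of degree $-1$. Behind it is the classical fact that $T_1/T_{n+1},\ldots,T_n/T_{n+1}$ are uniform order statistics independent of $T_{n+1}$ \cite{Pyke}. This representation of the order statistics appears in \cite{DSZ}, and the monotonicity of $C_k^{(n)}$ is proved there by a related rescaling, by the largest of $n+1$ uniform variables. The identity \eqref{eq:exact} does not appear there.

Among later works, Su \cite{Su} combined the same reduction with the Simes inequality to get $\fdr \le q+q\log(1/q)$ for compliant procedures. Because of the logarithm, that result does not imply Theorem~\ref{thm:main}. Chi, Ramdas, and Wang \cite[Theorem 2]{CRW} analyzed the Simes test under negative dependence by a union bound that leads to the same series as our \eqref{eq:tail}. Such an estimate yields a finite constant, but not the constant $C_k$. We know of no earlier proof of Theorem~\ref{thm:main} with this constant other than the one in \cite{DSZ}.

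\section{Proving FDR Control by Rescaling}
\label{sec:proof}

This section proves Theorems~\ref{thm:main} and~\ref{thm:optimal}. Both proofs use only basic integration theory and the strong law of large numbers.

\subsection{Bounding $\fdr_k$}
\label{sec:control}

Write $n=m_0$. We may assume $n \ge k$, since otherwise $\fdp_k=0$. For $t \in (0,\infty)^n$ with sorted coordinates $t_{(1)} \le \cdots \le t_{(n)}$, let
\[
f(t) := \max_{k \le j \le n}\frac{j}{t_{(j)}}.
\]
This function is symmetric, is nonincreasing in each coordinate, and satisfies $f(st)=f(t)/s$ for $s>0$.

Let $p^0$ be the vector of true null $p$-values, which are almost surely positive. Suppose $V \ge k$. Among the $V$ rejected true nulls, one has a $p$-value of at least $p^0_{(V)}$, so compliance gives $p^0_{(V)} \le qR/m$. Equivalently, $V/R \le (q/m)\,V/p^0_{(V)}$. Whether or not $V \ge k$, we therefore have
\begin{equation}\label{eq:pointwise}
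\fdp_k \le \frac{q}{m} f(p^0).
\end{equation}
Let $U=(U_1,\ldots,U_n)$ be uniform on $(0,1)^n$. The quantile function $Q_i$ of $p_i^0$ satisfies $Q_i(u) \ge u$, and by IWN the vector $p^0$ has the law of $(Q_1(U_1),\ldots,Q_n(U_n))$. Since $f$ is nonincreasing, \eqref{eq:pointwise} yields
\begin{equation}\label{eq:uniform}
\fdr_k \le \frac{q}{m}\E f(U).
\end{equation}
The following lemma rewrites the right-hand side exactly.

\begin{lemma}[Rescaling]\label{lm:rescale}
$\E f(U) = n \E f(T_1,\ldots,T_n)$.
\end{lemma}

\begin{proof}
Taking partial sums is a linear map of determinant 1, so $(T_1,\ldots,T_n,T_{n+1})$ has density $\e^{-s}$ on $\{0<t_1<\cdots<t_n<s\}$. Substitute $t=su$, for which $\d t = s^n\,\d u$ and $f(t)=f(u)/s$. This gives
\[
\E f(T_1,\ldots,T_n)
= \int_0^\infty s^{n-1}\e^{-s}\,\d s \int_{0<u_1<\cdots<u_n<1} f(u)\,\d u
= (n-1)!\cdot\frac{\E f(U)}{n!},
\]
where the last step uses the symmetry of $f$.
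\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:uniform} and Lemma~\ref{lm:rescale},
\[
\fdr_k \le \frac{qn}{m}\E\left[\max_{k \le j \le n}\frac{j}{T_j}\right] \le C_k\pi_0 q.
\]
It remains to check the two claims about $C_k$. The density of $T_j$ is $t^{j-1}\e^{-t}/(j-1)!$, so $\P(T_j \le t) \le t^j/j!$. As $j^j/j! \le \e^j$, for $y \ge 2\e$ we get
\begin{equation}\label{eq:tail}
\P(M_2>y) \le \sum_{j \ge 2}\frac{(j/y)^j}{j!} \le \sum_{j \ge 2}\left(\frac{\e}{y}\right)^j \le \frac{2\e^2}{y^2}.
\end{equation}
Hence $C_k \le C_2 \le 2\e+\int_{2\e}^\infty 2\e^2y^{-2}\,\d y = 3\e$. Finally, $M_k \downarrow 1$ almost surely by the strong law, and so $C_k \downarrow 1$ by dominated convergence.
\end{proof}

\subsection{Attaining and evaluating the constant}
\label{sec:optimal}

Theorem~\ref{thm:main} is now proved, and we turn to its sharpness. Only a lower bound on a limit of expectations is needed here, so Fatou's lemma suffices. As in \cite{Su}, an adversary looks at the true null $p$-values and then sets each false null $p$-value to 0 or 1.

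\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Take $m_1=\lfloor\sqrt m\rfloor$ false nulls and $n=m-m_1$ true nulls. Let the true null $p$-values be $T_1/T_{n+1},\ldots,T_n/T_{n+1}$ in a uniformly random order. The substitution in Lemma~\ref{lm:rescale} shows that the sorted vector has constant density, so these $p$-values are i.i.d.\ uniform. Set $\ell$ of the false null $p$-values to 0 and the others to 1, where $\ell \in \{0,\ldots,m_1\}$ is the smallest value that maximizes the realized $\fdp_k$ of the step-up procedure. Then IWN holds.

Fix $q$ and $j \ge k$, and consider the candidate
\[
\ell_j = \left\lceil \frac{mT_j}{qT_{n+1}} \right\rceil.
\]
Almost surely $m/T_{n+1} \to 1$ as $m \to \infty$. Thus $\limsup_m \ell_j \le T_j/q+1$, and for large $m$ we have $\ell_j \le m_1$ and $j \le n$. With this candidate, the $\ell_j$ zeros and the $j$ smallest true null $p$-values are all at most $q\ell_j/m$, so $R \ge j+\ell_j$. All zeros are rejected and no ones are, so $R=V+\ell_j$. It follows that $V \ge j \ge k$ and $V/R \ge j/(j+\ell_j)$.

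The maximizing $\ell$ does at least as well as each candidate. Therefore, almost surely,
\[
\liminf_{m\to\infty}\frac{\fdp_k}{q} \ge \sup_{j \ge k}\frac{j}{T_j+q(j+1)} =: M_{k,q}.
\]
Fatou's lemma gives $\liminf_m \fdr_k/q \ge \E M_{k,q}$. As $q \downarrow 0$ we have $M_{k,q} \uparrow M_k$, so $\E M_{k,q}>C$ for all small $q$ by monotone convergence.
\end{proof}

Using Theorem~\ref{thm:main} in practice requires the value of $C_k$, which \cite{DSZ} estimates by simulation. It can be computed exactly. The proof of the next result is given in the appendix.

\begin{proposition}\label{prop:formula}
For $k \ge 2$,
\[
C_k = 1+\sum_{j \ge k}\frac{j^j}{j!}\int_0^1 x^{j-2}(1-x)\e^{-jx}\,\d x.
\]
Moreover,
\[
C_2 = 2-\frac1{\e}+\int_0^1\frac{1-\e^{-x}}{x}\,\d x.
\]
\end{proposition}

Each $C_k$ is thus obtained from $C_2 \approx 2.4287$ by subtracting $k-2$ elementary integrals. For instance,
\[
C_3 = C_2-\frac{1+\e^{-2}}{2} \approx 1.8611, \qquad
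C_4 = C_3-\frac{1+5\e^{-3}}{6} \approx 1.6529.
\]
The Monte Carlo estimates of these three constants in \cite{DSZ} are $2.41$, $1.85$, and $1.65$.

\section{FDR Control of PrivateBHq}
\label{sec:private}

For completeness, we recall from \cite{DSZ} how Theorem~\ref{thm:main} applies to the private procedure. PrivateBHq takes a truncation level $\nu$, a noise scale $\lambda>0$, and an integer $1 \le m' \le m$. It selects distinct indices $i_1,\ldots,i_{m'}$ by repeated noisy minimization and forms the scores
\[
\log\max\{\nu,p_{i_l}\}+Z_l, \qquad l=1,\ldots,m',
\]
where each $Z_l$ has the Laplace density $\e^{-|z|/\lambda}/(2\lambda)$. It then applies the step-up rule to the scores, with cutoffs
\[
\gamma_j=\log\frac{qj}{m}-\lambda\log\frac{6m'}{q}.
\]
In particular, every rejected score is at most $\gamma_R$. The choice of $\lambda$ governs privacy and power, which are separate questions that we do not revisit. The following bound, which contains Theorem 5 of \cite{DSZ}, holds for every $\lambda$.

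\begin{corollary}
Under IWN, PrivateBHq has $\fdr_k \le (C_k\pi_0+1/12)\,q$ for all $k \ge 2$.
\end{corollary}

\begin{proof}
Let $G$ be the event that $Z_l \ge -\lambda\log(6m'/q)$ for all $l$. A union bound gives $\P(G^c) \le m'\cdot q/(12m') = q/12$. On $G$, a rejected index $i_l$ satisfies $\log p_{i_l} \le \gamma_R-Z_l \le \log(qR/m)$. Hence the procedure that follows PrivateBHq on $G$ and rejects nothing on $G^c$ is compliant, and Theorem~\ref{thm:main} gives $\E[\fdp_k;G] \le C_k\pi_0q$. On $G^c$, use $\fdp_k \le 1$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that the optimal $\fdr_k$ bound for compliant procedures follows from the homogeneity of one function of the true null $p$-values. The identity \eqref{eq:exact} also makes it immediate that $C_k^{(n)}$ increases to $C_k$. The need for $k \ge 2$ is visible in \eqref{eq:tail}, where a term with $j=1$ would be of order $1/y$ and would not be integrable.

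It is natural to ask how much independence is needed. Suppose only that $\P(\max_{i \in S}p_i \le t) \le t^{|S|}$ for all $t \ge 0$ and every nonempty set $S$ of true nulls, a form of the weak negative dependence studied in \cite{CRW}. Then $\P(p^0_{(j)} \le t) \le (nt)^j/j!$, so \eqref{eq:tail} holds with $f(p^0)/n$ in place of $M_2$, and \eqref{eq:pointwise} gives $\fdr_k \le 3\e\,\pi_0q$ for $k \ge 2$. We do not know the best constant under this weaker assumption.

{\small
\begin{thebibliography}{10}

\bibitem{BH}
Y.~Benjamini and Y.~Hochberg.
Controlling the false discovery rate: a practical and powerful approach to multiple testing.
\textit{Journal of the Royal Statistical Society, Series B}, 57(1):289--300, 1995.

\bibitem{BR}
G.~Blanchard and E.~Roquain.
Two simple sufficient conditions for FDR control.
\textit{Electronic Journal of Statistics}, 2:963--992, 2008.

\bibitem{CRW}
Z.~Chi, A.~Ramdas, and R.~Wang.
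Multiple testing under negative dependence.
arXiv:2212.09706, version of May 2024.

\bibitem{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \textit{Theory of Cryptography Conference}, pages 265--284, 2006.

\bibitem{DSZ}
C.~Dwork, W.~J. Su, and L.~Zhang.
Differentially private false discovery rate control.
\textit{Journal of Privacy and Confidentiality}, 11(2), 2021.
arXiv:1807.04209; theorem numbers refer to the arXiv version.

\bibitem{FR}
H.~Finner and M.~Roters.
Multiple hypotheses testing and expected number of type I errors.
\textit{The Annals of Statistics}, 30(1):220--238, 2002.

\bibitem{Pyke}
R.~Pyke.
Spacings.
\textit{Journal of the Royal Statistical Society, Series B}, 27(3):395--449, 1965.

\bibitem{Simes}
R.~J. Simes.
An improved Bonferroni procedure for multiple tests of significance.
\textit{Biometrika}, 73(3):751--754, 1986.

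\bibitem{Su}
W.~J. Su.
The FDR-linking theorem.
arXiv:1812.08965, 2018.

\end{thebibliography}
}

\appendix
\section{Proof of the Formula for $C_k$}

This appendix proves Proposition~\ref{prop:formula}, on which none of the other results depends. We use the identity of Simes \cite{Simes}: for $n$ i.i.d.\ uniform variables on $(0,1)$, the minimum $\min_{j \le n} nU_{(j)}/j$ is again uniform on $(0,1)$. The distribution \eqref{eq:last} below is known as the limiting law of the number of BHq rejections under the global null \cite{FR}. We include its short derivation.

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
By the Simes identity, $(n/T_{n+1})\min_{j \le n}T_j/j$ is uniform on $(0,1)$ for every $n$. Its almost sure limit $1/M_1$ is therefore uniform as well.

Fix $0<x<1$. Let $L$ be the largest $j \ge 1$ with $T_j<jx$, and let $L=0$ if there is none. The strong law shows that $L$ is almost surely finite. We have $\{M_k>1/x\}=\{L \ge k\}$ for every $k \ge 1$, and in particular $\P(L=0)=1-x$.

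Regard $T_1,T_2,\ldots$ as the points of a Poisson process of rate 1. For $j \ge 1$, the event $L=j$ occurs exactly when $[0,jx)$ contains $j$ points and, for every $i \ge 1$, the $i$th point from $jx$ onward is at least $jx+ix$. The process restarted at $jx$ is an independent copy of the original one. Hence the second condition is independent of the first and has probability $\P(L=0)$, which gives
\begin{equation}\label{eq:last}
\P(L=j)=(1-x)\,\e^{-jx}\frac{(jx)^j}{j!}.
\end{equation}
Since $M_k \ge 1$ almost surely,
\[
C_k = 1+\int_1^\infty \P(M_k>y)\,\d y = 1+\int_0^1 \frac{\P(M_k>1/x)}{x^2}\,\d x.
\]
Summing \eqref{eq:last} over $j \ge k$ and integrating the nonnegative terms one by one proves the first formula. For $k=2$, we may instead write
\[
\P(M_2>1/x)=1-\P(L=0)-\P(L=1)=x-x(1-x)\e^{-x}.
\]
The integrand is then $(1-\e^{-x})/x+\e^{-x}$, and the second formula follows.
\end{proof}

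\end{document}
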